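# Collective Certificates without Receptive Fields: A Sharp Factor of Two for Exact Output Laws and Large Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective robustness certificate bounds how many predictions of a multi-output classifier one perturbed input can change. The certificate of Schuchardt et al. (2021) needs the receptive field of every prediction. We determine how far this requirement can be removed. We consider deterministic base classifiers under sparsity-aware smoothing, large single-node thresholds, and a global budget for one perturbation type: attribute additions, attribute deletions, or edge deletions with deletion noise at most $1/2$. We show that a certificate that knows only the exact joint law of the outputs under noise matches their mixed-integer program up to a factor $2+\varepsilon$. This factor can be paid either in the number of uncertified nodes or in the radius, with a factor $1+\varepsilon$ in the other and, for edges, a slack $\varepsilon$ in the thresholds. An example on a cycle shows that one of the two factors of $2$ is unavoidable. At radius $r$, joint laws of $O(r)$ outputs suffice, while joint laws of $o(r)$ outputs give no constant factor at all. These results concern information and not efficiency: a sampling implementation needs exponentially many samples in $r$.

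## 1 Introduction

Node classifiers and segmentation models compute many predictions from one input, so an adversary has to attack all of them with the same perturbation. Schuchardt et al. (2021) turned this observation into a certificate. Each prediction has a *threshold*, the smallest number of perturbed bits that its single-node certificate cannot tolerate. A mixed-integer linear program (MILP) distributes the adversary's budget over the graph and counts the predictions whose receptive field receives at least the threshold. On Citeseer, its linear relaxation raises the average certified radius from 7 to 351.

For the smoothing scheme of Bojchevski et al. (2020), they prove that the MILP is optimal among certificates that use only the receptive fields and the marginal probability of each prediction. Without receptive fields it reduces to the naïve certificate, which treats every prediction separately.

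Later budget allocation certificates also rely on knowledge of which inputs matter to which outputs. Localized smoothing (Schuchardt et al., 2023) builds this knowledge into the noise. Lai et al. (2024) take it from the message-passing structure, and Chen et al. (2022) from the subsamples used in bagging. Among methods that ignore the architecture, Fischer et al. (2021) certify each output separately. Center smoothing (Kumar & Goldstein, 2021) uses the distribution of a distance between output vectors, much as Kumar et al. (2020) use the distribution of a score. It is the closest to our work in the information it uses. To our knowledge, no certificate that ignores the architecture has been shown to come within a bounded factor of the MILP.

We show that locality can be read off the *joint* law of the outputs. An attack with $r$ bits can only amplify error patterns that already have probability about $e^{-\kappa r}$ under the clean noise, where $\kappa$ is the relative entropy of one perturbed bit. We prove that a local classifier can produce such patterns only through a random budget allocation of size about $r$. The joint law cannot tell one allocation from a lottery over allocations, and a lottery defeats a majority vote if it succeeds half of the time. This is the source of the factor two.

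Our proof starts from the entropy argument behind Shearer's lemma (Chung et al., 1986) and the read-$k$ tail bound (Gavinsky et al., 2015); see also Finner (1992). That argument allocates relative entropy on average, which suffices for a comparison with the linear relaxation. To reach the MILP and the sharp constants, we allocate it along each sample path. The resulting lemma is similar in spirit to the decomposition of high-entropy sources into bit-fixing sources (Coretti et al., 2018).

For deterministic base classifiers, one perturbation type and exactly known output laws (see Section 2), we show:

- For large thresholds, the joint law alone recovers the MILP up to a factor $2+\varepsilon$ in either the count or the radius, with slack $\varepsilon$ elsewhere (Theorem 1).
- No certificate based on the joint law alone can bring both factors below $2$. This determines the whole trade-off for large thresholds (Theorem 2 and Corollary 1).
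- For a constant factor at radius $r$, joint laws of $\Theta(r)$ outputs are sufficient and, in the worst case, necessary (Theorems 1 and 3).

## 2 Preliminaries

**Data and noise.** We fix a clean graph with binary attributes. Only the attacked matrix is randomized, as in the single-type experiments of Schuchardt et al. (2021). There are two settings.

- **(X)** The adversary only adds attribute bits, or only deletes them. The noise flips zeros with probability $\theta_{\rm add}$ and ones with probability $\theta_{\rm del}$. Both lie in $(0,1)$, and $\theta_{\rm add}+\theta_{\rm del}\ne1$. A *cell* $j$ is a row of the attribute matrix and has capacity $u_j=\infty$.
- **(E)** The adversary deletes edges. The noise deletes each edge with probability $\theta\in(0,1/2]$ and adds none. A cell $j$ is an edge and has capacity $u_j=1$.

Their experiments use $(\theta_{\rm add},\theta_{\rm del})=(0.002,0.6)$ and $\theta=0.4$. Let $Z=(Z_1,\dots,Z_m)$ be the independent noisy bits and $P$ their clean law. Let $e^{-B}$ be the smallest probability of any value of any $Z_i$. Logarithms are natural.

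**Collective threat model.** The adversary perturbs $s\le r$ bits. This changes the law of each of them from $\pi$ to $\pi'$, and the law of $Z$ to $P'$. Let $\kappa=\mathrm{KL}(\pi'\|\pi)>0$, and let $v^2$ be the variance of $\log(\pi'/\pi)$ under $\pi'$. In (E) we have $\kappa=B=\log(1/\theta)$ and $v=0$.

Under $P'$, the log-likelihood ratio $\Lambda=\log(P'(Z)/P(Z))$ has mean $\kappa s$ and variance $v^2s$. For every $t$ and every event $G$, possibly involving independent auxiliary randomness,

$$P'(G)\le e^tP(G)+P'(\Lambda>t),\qquad P(\Lambda\ge t)\le e^{-t}.\tag{1}$$

**Local predictions.** Let $h$ be a deterministic base classifier with target outputs $T$, and let $y_n$ be the smoothed prediction for output $n$ on the clean graph. Define

$$W_n=\mathbf 1[h_n(Z)\neq y_n],\qquad \alpha_n=P(W_n=1).$$

The receptive field $S_n$ is a set of cells whose bits determine $h_n(Z)$. Following Schuchardt et al. (2021), we count output $n$ as *attacked* if $P'(W_n=1)\ge1/2$. Every changed prediction is attacked in this sense. Outputs with $\alpha_n=0$ can never be attacked, and we discard them.

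## 3 Base certificates and error probabilities

The base certificate is the Neyman–Pearson bound (Cohen et al., 2019; Lee et al., 2019; Bojchevski et al., 2020). Its threshold $p_n$ is the smallest $s$ for which some randomized test has probability $\alpha_n$ under $\pi^{\otimes s}$ and at least $1/2$ under $\pi'^{\otimes s}$. No classifier with error probability $\alpha_n$ can be attacked with fewer than $p_n$ bits. The following form of Stein's lemma converts thresholds into error probabilities.

**Lemma 1.** *If $p_n\ge1$, then $|\log(1/\alpha_n)-\kappa p_n|\le 2v\sqrt{p_n}+\kappa+\log4$.*

Proofs for this section and the next are in Appendix A.

## 4 Collective certificate without receptive fields

We first define the two certificates and compare them. We then derive the comparison in three steps and discuss its limitations.

**The certificate with receptive fields.** An *allocation* is a vector $b$ over the cells with $0\le b_j\le u_j$. It is integer unless we call it fractional. Write $b(S)=\sum_{j\in S}b_j$ and $|b|=\sum_jb_j$, and let

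$$U^\varepsilon(R)=\max_{|b|\le R}\ \#\{n\in T:\ b(S_n)\ge(1-\varepsilon)p_n\},\qquad U=U^0 .$$

The MILP of Schuchardt et al. (2021) certifies $|T|-U(r)$ predictions. Its linear relaxation replaces $U(R)$ by $U_{\rm LP}(R)$, the maximum of $\sum_n\min\{1,b(S_n)/p_n\}$ over fractional allocations with $|b|\le R$.

**The certificate without receptive fields.** Let $k\ge1$. Call a possibly non-deterministic classifier $\tilde h$ *$k$-consistent* if, under $P$, any $k$ or fewer of its error indicators $\tilde W_n$ have the same joint law as those of $h$. Its receptive fields are arbitrary. Define

$$J_k(r)=\text{the largest number of attacked outputs, over all $k$-consistent $\tilde h$ and all perturbations of size at most } r.$$

By construction, $|T|-J_k(r)$ is the best certificate that can be derived from these joint laws. The case $k=1$ is the naïve certificate. We write $J_\infty$ when the whole law $\mu$ of $W$ is known.

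For example, consider (E) with at least $r\ge1$ edges. A set $A$ of outputs can be attacked for some $\infty$-consistent classifier exactly when there is a probability law $\nu$ on $\{0,1\}^T$ with

$$\nu\le\theta^{-r}\mu,\qquad \nu(W_n=1)\ge\tfrac12\quad\text{for all }n\in A .$$

Necessity follows from $P'\le\theta^{-r}P$. For sufficiency, draw the errors from $\nu$ when $r$ fixed edges are all absent, and from $(\mu-\theta^r\nu)/(1-\theta^r)$ otherwise. The graph does not appear in this condition, yet it recovers the MILP.

**Theorem 1.** *Fix the noise in setting (X) or (E), and let $\varepsilon\in(0,1)$. There is $p_0=O(\varepsilon^{-3})$, depending only on $\varepsilon$ and the noise, with the following property. For every deterministic $h$ whose thresholds are all at least $p_0$, every $r\ge1$ and every $k\ge10^4\kappa r/\varepsilon^2$,*

$$J_k(r)\le(2+\varepsilon)\,U^\varepsilon\big((1+\varepsilon)r\big)\qquad\text{and}\qquad J_k(r)\le(1+\varepsilon)\,U^\varepsilon\big((2+\varepsilon)r\big).$$

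*In setting (X), both inequalities hold with $U$ in place of $U^\varepsilon$.*

Nothing depends on the number of outputs, the degrees, or the sizes of the receptive fields. Moreover, $J_k$ depends on $h$ only through the law of $W$. The right-hand sides may therefore be evaluated for whichever deterministic classifier with that law has the most favorable receptive fields.

For the next three lemmas, let $\delta\in(0,1/100]$ and $p_0=c_0\delta^{-3}$, where $c_0$ is large enough in terms of the noise. Assume that $r$ and all thresholds are at least $p_0$. A fractional allocation $a$ *covers* $n$ if $a(S_n)\ge(1-2\delta)p_n$.

**From attacks to simultaneous errors.** An attack on a consistent classifier forces $h$ itself to make many simultaneous errors under the clean noise, with a probability that is not too small.

**Lemma 2.** *Let $k\ge\kappa r/\delta^2$. Suppose a perturbation of size at most $r$ attacks all outputs in $A\ne\emptyset$ for some $k$-consistent classifier. Then for every probability vector $\lambda$ on $A$,*

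$$P\Big(\sum_{n\in A}\lambda_nW_n\ge\tfrac12-3\delta\Big)\ge e^{-(1+\delta)\kappa r}.$$

**From simultaneous errors to allocations.** This is the main step and the only one that uses locality. On any event that is not too rare, almost every error is paid for by a single allocation, which may depend on the sample.

**Lemma 3.** *Let $F$ be an event determined by $Z$ with $P(F)\ge e^{-(1+\delta)\kappa r}$, and let $Q=P(\cdot\mid F)$. There is a fractional allocation $a=a(Z)$ with $|a|\le(1+2\delta)r$ such that, for every $n\in T$,*

$$Q(W_n=1\text{ and $a$ does not cover }n)\le\delta .$$

The bound is per output, so we never take a union bound over outputs or sets of outputs.

**From random allocations to the MILP.** Lemmas 2 and 3 and the minimax theorem give a lottery over allocations that covers each attacked output with probability almost $1/2$. Its best outcome loses a factor of about two in the count. Doubling its mean loses a factor of about two in the budget. It remains to round.

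**Lemma 4.** *Suppose a fractional allocation of size at most $R$ covers all outputs in $A'$, where $R\ge p_0$. Then $U^{3\delta}((1+\delta)R)\ge(1-2\delta)|A'|$. In setting (X), also $U\big(\frac{1+\delta}{1-3\delta}R\big)\ge(1-2\delta)|A'|$.*

**Small thresholds.** Against the linear relaxation, which is what is solved in practice, the classical averaging argument needs no asymptotics. Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws.

**Proposition 1.** *In setting (X), let $h$ be deterministic with all $\alpha_n<1/2$. Then $J_\infty(r)\le U_{\rm LP}(\gamma r)$, where $\gamma=\max_n\kappa p_n/\mathrm{kl}(\frac12\|\alpha_n)$.*

For attribute deletions with noise $(0.002,0.6)$ and all $\alpha_n=10^{-5}$, we have $p_n=22$, $\kappa\approx0.497$ and $\mathrm{kl}(\frac12\|\alpha_n)\approx5.06$. Hence $\gamma<2.2$.

**Limitations.** Like the tightness theorem of Schuchardt et al. (2021), our results assume exact probabilities. Here this assumption matters, because of the usual finite-sample ceiling on smoothing (Cohen et al., 2019).

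To see this, suppose we draw $M$ noisy samples. Fix a perturbation of size $r$ and let $G=\{\Lambda\ge\log(100M)\}$. Modify $h$ so that all outputs err on $G$. By (1), the samples are unchanged with probability at least $0.99$. But by Chebyshev's inequality, $P'(G)>1/2$ once $r\ge2\log(100M)/\kappa$ and $r>8v^2/\kappa^2$. So without knowledge of the architecture, $M$ samples certify nothing beyond radius $O(\log M)$. Receptive fields avoid this ceiling, because they require only marginals.

We also give no efficient algorithm for $J_k$, and $p_0$ is far above the thresholds seen in experiments. We do not treat local budgets, mixed perturbation types or edge additions.

## 5 Lower bounds

We now show that Theorem 1 cannot be improved in either its constants or the order of $k$. The examples work for every noise in (X) and (E). They have binary labels, and their attacks push the error probabilities strictly above $1/2$. They therefore also apply to certificates that see the labels themselves, under any tie-breaking rule. Proofs are in Appendix B.

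**Setup.** A *bundle* is an attribute row in (X) and a set of edges in (E). Distinct bundles are disjoint. Each bundle has $q$ designated perturbable bits, and it *fires* if they are all zero after the noise. Bundles fire independently with probability $\xi=\pi(0)^q$. We pad them with further perturbable bits, which the classifier ignores, so that the full budget can be spent.

**The factor two.** Place $N=4L+1$ bundles on a cycle. Let output $n$ be $1$ if some bundle within distance $L$ of $n$ fires. In (X), this is an $L$-layer network with max-aggregation on the cycle graph.

One firing bundle changes slightly more than half of the outputs. A lottery over the $N$ bundles therefore attacks all outputs at the price of one threshold. A single allocation needs almost two thresholds to do much better than half.

**Theorem 2.** *Let $\eta\in(0,1)$ and $p_0\ge1$. For suitable $L$, $q$ and $r$, the cycle classifier has all thresholds at least $p_0$, and*

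$$J_\infty(r)=N,\qquad U^{\eta/4}\big((2-\eta)r\big)\le(\tfrac12+\eta)N,\qquad U^{\eta/4}\big((1-\eta)r\big)=0 .$$

Call a pair $(\rho,C)$ of positive numbers *attainable* if for every $\varepsilon\in(0,1)$ there is $p_0$ such that $J_\infty(r)\le(C+\varepsilon)U^\varepsilon((\rho+\varepsilon)r)$ for all $r$ and all deterministic classifiers with thresholds at least $p_0$.

**Corollary 1.** *For every noise in (X) or (E), the pair $(\rho,C)$ is attainable if and only if either $\rho\ge1$ and $C\ge2$, or $\rho\ge2$ and $C\ge1$.*

In particular, raising the budget factor from $1$ to $1.99$ does not improve the worst-case count factor at all.

**The order of the correlations.** Marginals alone yield only the naïve certificate. The same can happen for joint laws of up to $cr$ outputs, even when the outputs are independent.

**Theorem 3.** *Fix the noise, $C\ge1$ and $p_0\ge1$. There is $c>0$ such that, for all large $r$, some deterministic classifier with $N$ outputs, disjoint receptive fields and thresholds at least $p_0$ satisfies*

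$$J_k(r)=N>C\cdot U^{1/2}(Cr)\qquad\text{for all }1\le k\le cr.$$

## 6 Conclusion

We determined how well the certificate of Schuchardt et al. (2021) can be reproduced without its main assumption. For deterministic base classifiers, one perturbation type and large thresholds, the exact joint law of the outputs replaces the receptive fields at an asymptotic cost of exactly two, in either the count or the radius. Correlations of order linear in the radius are needed and are enough. In this regime, the large advantage of the MILP over architecture-free certificates comes from the cost of estimating and using the joint law, which already contains the necessary information.

## A Proofs for the certificate

### A.1 Proof of Lemma 1

For $s$ perturbed bits, Chebyshev's inequality gives $P'(|\Lambda-\kappa s|>2v\sqrt s)\le1/4$.

Take $s=p_n$ and apply (1) to the test that defines $p_n$. This gives $\frac12\le e^{\kappa s+2v\sqrt s}\alpha_n+\frac14$, so

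$$\log(1/\alpha_n)\le\kappa p_n+2v\sqrt{p_n}+\log4 .$$

Now take $s=p_n-1$ and $G=\{\Lambda\ge\kappa s-2v\sqrt s\}$, so that $P'(G)\ge3/4$. If $P(G)\le\alpha_n$, we could enlarge $G$ to a randomized test of probability $\alpha_n$, contradicting the minimality of $p_n$. Hence $\alpha_n<P(G)\le e^{-\kappa s+2v\sqrt s}$ by (1). This gives the other direction. $\square$

### A.2 Proof of Lemma 2

Let $Y=\sum_n\lambda_nW_n$ and $\tilde Y=\sum_n\lambda_n\tilde W_n$. Since $\tilde Y\le1$ has mean at least $1/2$ under $P'$, we have $P'(\tilde Y\ge\frac12-\delta)\ge\delta$. By Chebyshev's inequality,

$$P'\big(\Lambda>(1+\tfrac\delta2)\kappa r\big)\le\frac{4v^2}{\delta^2\kappa^2r}\le\frac\delta2 .$$

So (1) yields

$$P(\tilde Y\ge\tfrac12-\delta)\ge\tfrac\delta2\,e^{-(1+\delta/2)\kappa r}.\tag{2}$$

We transfer this bound to $Y$ by sampling coordinates, as in Impagliazzo & Kabanets (2010). Draw $k$ indices independently from $\lambda$. Let $g$ be the probability, under the clean noise, that the corresponding error indicators have average at least $\frac12-2\delta$. By $k$-consistency, $g$ is the same for $h$ and $\tilde h$.

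Given the error vector, Hoeffding's inequality bounds the probability of a deviation by $\delta$ in a given direction by $e^{-2\delta^2k}\le e^{-2\kappa r}\le1/2$. Therefore

$$\tfrac12P(\tilde Y\ge\tfrac12-\delta)\le g\le P(Y\ge\tfrac12-3\delta)+e^{-2\kappa r}.$$

Combine this with (2). Since $r\ge p_0$, we have $\frac\delta4e^{\delta\kappa r/2}\ge2$, and the claim follows. $\square$

### A.3 Proof of Lemma 3

**The allocation.** Reveal the bits in order. Let $P_i$ be the law of $Z_i$ under $P$, and let $q_i$ be its conditional law under $Q$ given $Z_{<i}$. On histories of $Q$-probability zero, put $q_i=P_i$. Define

$$\ell_i=\log\frac{q_i(Z_i)}{P_i(Z_i)},\qquad d_i=\mathbb E_Q[\ell_i\mid Z_{<i}]=\mathrm{KL}(q_i\|P_i).$$

Then $\ell_i\le B$ and $0\le d_i\le B$, and $d_i$ is determined by $Z_{<i}$. Set

$$a_j=\frac1\kappa\sum_{i\in\text{cell }j}d_i\quad\text{if }\sum_id_i\le(1+2\delta)\kappa r,$$

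and set $a=0$ otherwise. The capacities are respected, because in (E) a cell is one bit and $B=\kappa$.

**A variance bound.** For every real $\ell\le B$ we have the standard inequality

$$\ell^2\le(2+B)(e^{-\ell}-1+\ell).$$

For $\ell\le0$ it follows from $e^{-\ell}\ge1-\ell+\ell^2/2$. For $\ell\ge0$ it follows from $e^{-\ell}\ge\frac{2-\ell}{2+\ell}$, which rearranges to $e^{-\ell}-1+\ell\ge\frac{\ell^2}{2+\ell}$. Since $\mathbb E_Q[e^{-\ell_i}\mid Z_{<i}]\le1$, we obtain

$$\mathbb E_Q[(\ell_i-d_i)^2\mid Z_{<i}]\le\mathbb E_Q[\ell_i^2\mid Z_{<i}]\le(2+B)d_i.\tag{3}$$

**The total budget.** Under $Q$, almost surely $\sum_i\ell_i=\log(1/P(F))\le(1+\delta)\kappa r$. In particular $\mathbb E_Q\sum_id_i\le2\kappa r$. The terms $\ell_i-d_i$ are martingale differences, so by (3) their sum has second moment at most $2(2+B)\kappa r$. Hence

$$Q\Big(\sum_id_i>(1+2\delta)\kappa r\Big)\le\frac{2(2+B)}{\delta^2\kappa r}.\tag{4}$$

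**One receptive field.** Fix $n$, and let $I$ be the set of bits in the cells of $S_n$. Let $Q^I$ be the law that draws the bits in order, from $P_i$ if $i\in I$ and from $q_i$ otherwise. Under $Q^I$, each bit in $I$ is independent of everything drawn before it. So $(Z_i)_{i\in I}$ has its clean law, and locality gives $Q^I(W_n=1)=\alpha_n$.

On the support of $Q$ we have $Q/Q^I=\exp(\sum_{i\in I}\ell_i)$. By Lemma 1 and the choice of $p_0$, $\alpha_n\le e^{-(1-\delta)\kappa p_n}$. Thus

$$Q\Big(W_n=1,\ \sum_{i\in I}\ell_i\le(1-\tfrac32\delta)\kappa p_n\Big)\le e^{(1-\frac32\delta)\kappa p_n}\alpha_n\le e^{-\delta\kappa p_n/2}.\tag{5}$$

Put $t=(1-2\delta)\kappa p_n$ and

$$M=\sum_{i\in I}(\ell_i-d_i)\,\chi_i,\qquad\chi_i=\mathbf 1\Big[\sum_{i'\in I,\ i'\le i}d_{i'}\le t\Big].$$

Each $\chi_i$ is determined by $Z_{<i}$, and $\sum_{i\in I}d_i\chi_i\le t$. By (3), $\mathbb E_QM^2\le(2+B)t$, so

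$$Q\big(M>\tfrac12\delta\kappa p_n\big)\le\frac{4(2+B)}{\delta^2\kappa p_n}.\tag{6}$$

Suppose that $W_n=1$, that $a$ does not cover $n$, and that the events in (4) and (6) do not occur. Then $\sum_{i\in I}d_i<t$, so all $\chi_i$ equal $1$. Hence $\sum_{i\in I}\ell_i\le t+M\le(1-\frac32\delta)\kappa p_n$, and the event in (5) occurs. The probability in the lemma is therefore at most

$$\frac{6(2+B)}{\delta^2\kappa p_0}+e^{-\delta\kappa p_0/2}\le\delta.\qquad\square$$

### A.4 Proof of Lemma 4

Let $a$ be the fractional allocation. Round each $a_j$ independently to a neighboring integer $b_j$ with mean $a_j$. This respects the capacities, and $\operatorname{Var}b(S)\le a(S)$ for every set of cells $S$.

By Chebyshev's inequality, $|b|>(1+\delta)R$ has probability at most $1/(\delta^2R)\le\delta$. For $n\in A'$, the event $b(S_n)<(1-\delta)a(S_n)$ has probability at most $1/(\delta^2a(S_n))\le\delta$.

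So for each $n\in A'$, with probability at least $1-2\delta$, both $|b|\le(1+\delta)R$ and $b(S_n)\ge(1-3\delta)p_n$ hold. Averaging gives the first claim. In (X) the capacities are infinite, and we apply the same argument to $a/(1-3\delta)$. $\square$

### A.5 Proof of Theorem 1

Take $\delta=\varepsilon/100$ and $\beta=\frac12-4\delta$. Let $A$ be an attacked set of size $J_k(r)$. We may assume $A\neq\emptyset$. Consistent classifiers have the same thresholds as $h$, so $r\ge p_0$.

**The lottery.** Let $\lambda$ be a probability vector on $A$. By Lemma 2, we can apply Lemma 3 to $F=\{\sum_n\lambda_nW_n\ge\frac12-3\delta\}$. This gives

$$\mathbb E_Q\sum_n\lambda_n\mathbf 1[a\text{ covers }n]\ge\mathbb E_Q\sum_n\lambda_nW_n-\delta\ge\beta .$$

So for every $\lambda$, some fractional allocation of size at most $(1+2\delta)r$ covers outputs of total weight at least $\beta$. There are only finitely many possible covered sets. By the minimax theorem, there is a finitely supported random fractional allocation $a$ with $|a|\le(1+2\delta)r$ that covers each $n\in A$ with probability at least $\beta$.

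**The count.** Some outcome of $a$ covers at least $\beta|A|$ outputs. Apply Lemma 4 with $R=(1+2\delta)r$. The first inequality follows, since

$$\frac1{(1-2\delta)\beta}\le2+\varepsilon,\qquad\frac{(1+\delta)(1+2\delta)}{1-3\delta}\le1+\varepsilon .$$

**The radius.** Let $\bar a_j=\min\{u_j,\mathbb Ea_j/\beta\}$. This is a fractional allocation of size at most $R=(1+2\delta)r/\beta$. We show that it covers all of $A$, using the knapsack-cover idea of Carr et al. (2000).

Fix $n\in A$ and put $s=(1-2\delta)p_n$. Let $H$ be the set of cells $j\in S_n$ with $\bar a_j=u_j$, and let $w=\sum_{j\in H}u_j$. If $w\ge s$, then $\bar a$ covers $n$. Otherwise, whenever $a$ covers $n$ we have $a(S_n\setminus H)\ge s-w$. Hence

$$\bar a(S_n)=w+\frac{\mathbb E\,a(S_n\setminus H)}{\beta}\ge w+(s-w)=s .$$

Apply Lemma 4 with $A'=A$. The second inequality follows, since

$$\frac1{1-2\delta}\le1+\varepsilon,\qquad\frac{(1+\delta)(1+2\delta)}{(1-3\delta)\beta}\le2+\varepsilon .$$

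In setting (X), the second part of Lemma 4 gives both inequalities with $U$. $\square$

### A.6 Proof of Proposition 1

Let $A$ be attacked for an $\infty$-consistent classifier, and let $\nu$ be the law of its error vector under $P'$. By data processing, $\mathrm{KL}(\nu\|\mu)\le\kappa r$.

Define $Q(z)=P(z)\,\nu(W(z))/\mu(W(z))$. Then $W$ has law $\nu$ under $Q$, and $\mathrm{KL}(Q\|P)=\mathrm{KL}(\nu\|\mu)$. Define $d_i$, $I$ and $Q^I$ from this $Q$ as in Appendix A.3. The chain rule gives $\sum_i\mathbb E_Qd_i\le\kappa r$. For $n\in A$, data processing gives

$$\sum_{i\in I}\mathbb E_Qd_i=\mathrm{KL}(Q\|Q^I)\ge\mathrm{kl}\big(Q(W_n=1)\,\|\,\alpha_n\big)\ge\mathrm{kl}(\tfrac12\|\alpha_n).$$

So $b_j=(\gamma/\kappa)\sum_{i\in\text{cell }j}\mathbb E_Qd_i$ has size at most $\gamma r$ and satisfies $b(S_n)\ge p_n$ for all $n\in A$. $\square$

## B Proofs for the lower bounds

### B.1 Planting an error pattern

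**Lemma 5.** *Let $\mu$ be a law on $\{0,1\}^T$, and let $F$ be a set with $\mu(F)\ge e^{-t}$, where $0<t<\kappa r$. Suppose that $r$ bits can be perturbed. There is a non-deterministic classifier whose error vector has law $\mu$ under $P$, and whose error vector under a perturbation of size $r$ has law at least $g\,\mu(\cdot\mid F)$, where $g=1-v^2r/(\kappa r-t)^2$.*

**Proof.** Fix a perturbation of size $r$ and let $G=\{\Lambda\ge t\}$. Then $P(G)\le e^{-t}\le\mu(F)$ by (1), and $P'(G)\ge g$ by Chebyshev's inequality. On $G$, draw the error vector from $\mu(\cdot\mid F)$. Off $G$, draw it from

$$\frac{\mu-P(G)\,\mu(\cdot\mid F)}{1-P(G)},$$

which is a probability law because $P(G)\le\mu(F)$ and $P(G)<1$. $\square$

### B.2 Proof of Theorem 2

Fix $N=4L+1\ge4/\eta^2$ and let $q\to\infty$. All outputs have the same error probability $\alpha\in[\xi,N\xi]$, the clean prediction $0$, and the same threshold $p$. By Lemma 1, $p\to\infty$ and $\kappa p/\log(1/\xi)\to1$. Put $r=\lfloor(1+\eta/8)p\rfloor$.

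**The joint law certifies nothing.** Let $F$ be the set of nonzero error vectors, so $\mu(F)\ge\xi$. Conditioned on $F$, at least $2L+1$ outputs err. By rotational symmetry,

$$\mu(W_n=1\mid F)\ge\frac{2L+1}{4L+1}=\frac12+\frac1{2N}\quad\text{for every }n.$$

Apply Lemma 5 with $t=\log(1/\xi)$. Since $\kappa r/t\to1+\eta/8$, we have $g\to1$. For large $q$, every output of the planted classifier errs with probability above $1/2$ under $P'$. Thus $J_\infty(r)=N$.

**The MILP certifies almost half.** Let $|b|\le(2-\eta)r\le(2-\frac34\eta)p$, and let $b_i$ denote the total amount placed on bundle $i$. Call $n$ *counted* if $b(S_n)\ge(1-\eta/4)p$.

The fields $S_n$ and $S_{n+2L}$ together contain every bundle, and they share only bundle $n+L$. If $n$ and $n+2L$ are both counted, then

$$|b|+b_{n+L}\ge(2-\tfrac12\eta)p,\qquad\text{so}\qquad b_{n+L}\ge\tfrac14\eta p .$$

At most $8/\eta$ bundles receive this much. Summing over the $N$ pairs $(n,n+2L)$ shows that twice the number of counted outputs is at most $N+8/\eta$. So at most $N/2+4/\eta\le(\frac12+\eta)N$ outputs are counted.

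Finally, $(1-\eta)r<(1-\eta/4)p$, so no output is counted at budget $(1-\eta)r$. $\square$

### B.3 Proof of Corollary 1

Theorem 1 gives the attainable pairs. For the converse, apply Theorem 2 with $\eta$ small, and take $\varepsilon=\eta/4$.

- If $\rho<1$, the required inequality implies $N\le0$.
- If $C<1$, it fails because $U^\varepsilon\le N$.
- If $\rho<2$ and $C<2$, it implies $N\le(C+\eta/4)(\frac12+\eta)N$, which is false for small $\eta$. $\square$

### B.4 Proof of Theorem 3

Fix $q$ so large that $\xi<1/2$ and the threshold $p$ for error probability $\xi$ is at least $p_0$. Take $N=\lceil3C^2r\rceil$ bundles, and let output $n$ be $1$ exactly when bundle $n$ fires. The errors are independent with probability $\xi$. The receptive fields are disjoint, so $U^{1/2}(Cr)\le2Cr/p\le2Cr<N/C$.

Since $J_k$ is nonincreasing in $k$, it suffices to treat $k=\lceil cr\rceil$, where $c<1$ is chosen below. We use the classical construction of $k$-wise independent variables from a Gilbert–Varshamov code; see Benjamini et al. (2012) for its use in making the all-ones pattern likely.

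Let $w\in[1/\xi,2/\xi)$ be a power of two. Let $V=\sum_{i<k}\binom Niw^i$, and let $d$ be the least integer with $w^d>V$. Then

$$w^d\le wV\le(eNw/k)^k .$$

Choose vectors $x_1,\dots,x_N\in\mathbb F_w^d$ one at a time, each outside the span of every set of fewer than $k$ earlier vectors. This is possible because these spans contain at most $V$ vectors in total. Any $k$ of the $x_n$ are then linearly independent.

Draw $\sigma\in\mathbb F_w^d$ uniformly. Set $\tilde W_n=1$ if $\langle x_n,\sigma\rangle=0$. Otherwise set $\tilde W_n=1$ independently with probability $(\xi-1/w)/(1-1/w)$. Any $k$ of these indicators are independent with mean $\xi$, so their law is $k$-consistent with $h$. All of them equal $1$ when $\sigma=0$.

For large $r$ we have $cr\le k\le2cr$ and $N\le4C^2r$. The all-ones pattern therefore has probability at least

$$w^{-d}\ge\exp\Big(-2cr\log\frac{8eC^2}{c\,\xi}\Big)\ge e^{-\kappa r/2},$$

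provided $c$ is small enough in terms of $C$, $\xi$ and $\kappa$.

Apply Lemma 5 to this law, with $F$ the all-ones pattern and $t=\kappa r/2$. Then $g=1-4v^2/(\kappa^2r)>1/2$ for large $r$. All $N$ outputs are attacked, so $J_k(r)=N$. $\square$
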